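# LIMITS OF INACTIVITY CALIBRATION IN GAUSSIAN RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual initialization scale can be chosen so that a prescribed fraction of terminal ReLU features vanish on all $N$ inputs. We determine limits of this inverse for unnormalized Gaussian networks with positive inputs. In the joint width–depth limit, among Lipschitz branch activations that vanish at zero and have second moment comparable to the input variance, the inverse is unique for every input law exactly when the activation is positively homogeneous. For ReLU branches and $N\to\infty$ unit-energy inputs with correlations bounded away from one, the calibrating coefficient lies between explicit multiples of $(\log N)^{1/4}$ and $(\log N)^{1/2}$. For any $k=o(\sqrt N)$, both ends are attained by two laws that agree on every $k$ inputs. Between these scales, to leading order, one law silences half of the features and needs $2N$ features to interpolate, while the other silences none and needs $N$. Both separations are the largest possible. The factor of two also occurs in finite networks of width proportional to $N$, on random, nearly parallel inputs. For ReLU branches, fixed $k\ge2$ and bounded, well-conditioned, unit-energy inputs, the largest limiting silence gap is instead $\exp(-(\gamma_k+o(1))(\log N)^{1/3})$, with $\gamma_k$ explicit.

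## 1 INTRODUCTION

A linear readout can fit arbitrary labels on $N$ inputs only if its features span $\mathbb R^N$. A *silent* feature, which vanishes on all these inputs, adds nothing to the span. Anonymous (2026), cited below as RI, computes the silent fraction of a wide, deep residual network and inverts it to choose the initialization scale.

On positive inputs, RI proves that this inverse is unique for ReLU and leaky-ReLU branches. It also constructs two input laws that agree on every proper subset of inputs but have different silent fractions. That difference is at most $2^{1-N}$, and the expected ranks of $M$ features differ by at most $M2^{1-N}$.

Two questions remain. Does uniqueness extend to activations such as GELU and SELU? Is the failure of low-order statistics confined to small input sets, or can it change the required scale and width when $N$ is large?

We work with positive inputs under RI's activation assumption. The first three results below concern the joint width–depth limit.

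- Uniqueness for every input law characterizes the positively homogeneous activations. For GELU, increasing the scale can lower the silent fraction from nearly $1/2$ to nearly $1/4$ (Theorem 3.1).
- We find the exact largest silence gap between laws that agree on every $k$ inputs. For ReLU and separated unit-energy inputs, such laws attain both ends of the asymptotic range of the inverse whenever $k=o(\sqrt N)$ (Theorems 4.1 and 4.2; Corollary 4.3).
- For ReLU, fixed $k$ and bounded, well-conditioned, unit-energy inputs, we find the decay rate of the largest gap, including the constant in its exponent (Theorem 4.4).
- Agreement on $o(\sqrt N)$ inputs can conceal a factor of two in interpolation width. This factor is optimal for limiting features, and it occurs in finite networks on random, nearly parallel inputs (Theorems 5.1 and 5.2).

The $\sqrt N$ threshold for Boolean inclusion–exclusion and the decay rate of ReLU angles are known (Linial & Nisan, 1990; Hayou et al., 2019). The difficulty here is that one input law sets both the thresholds of the terminal gates and the covariance of the noise that crosses them. A construction has to control both at once.

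## 2 Model

**Architecture.** Following RI, an input $u\in\mathbb R^n$ evolves by

$$x_0=u,\qquad x_{j+1}=x_j+\frac a{\sqrt L}B_j\phi(A_jx_j),\qquad 0\le j<L. \tag{1}$$

All weights are independent. The entries of $A_j\in\mathbb R^{m\times n}$ are $N(0,1/n)$, and those of $B_j\in\mathbb R^{n\times m}$ are $N(0,1/m)$. For $N$ inputs sharing these weights, the feature matrix is $\mathcal F_{si}=\mathrm{ReLU}(x^{(s)}_{L,i})$. Its fraction of zero columns is $\widehat d_N$.

**Standing assumption.** Let $Z$ be standard normal, with distribution function $\Phi$. The activation is $K$-Lipschitz, $\phi(0)=0$, and $v(q):=\mathbb E\phi(\sqrt qZ)^2\ge c_-q$ for some $c_->0$. RI verifies this for ReLU, leaky ReLU, GELU and SELU.

**Limiting features.** Let $U\sim\nu$ list the values of one coordinate across the $N$ inputs. We call $\nu$ *admissible* if $U\in(0,\infty)^N$ and $C_0=\mathbb EUU^{\mathsf T}$ is finite and positive definite. The diagonal entries of $C_0$ are the input *energies*. Define

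$$C'(t)=\mathbb E_{X\sim N(0,C(t))}[\phi(X)\phi(X)^{\mathsf T}],\qquad C(0)=C_0,\qquad W_a=C(a^2)-C_0. \tag{2}$$

With noise $G\sim N(0,W_a)$ independent of $U$, a *limiting feature* is $\mathrm{ReLU}(U+G)$. Its silence probability is

$$D_\nu(a)=\mathbb P(U+G\le0).$$

RI's Theorem 4.1 gives $\widehat d_N\to D_\nu(a)$ in $L^2$ when $N$ is fixed, $n,L\to\infty$, and the empirical coordinate laws converge to $\nu$ in 2-Wasserstein distance. Except in Theorem 5.2, we take this limit before letting $N$ grow.

The matrix $W_a$ is positive definite for $a>0$. Indeed, $C(t)\succeq C_0$, so a null vector $c$ of $C'(t)$ would satisfy $\sum_sc_s\phi(z_s)=0$ for all $z$. Taking $z$ on each coordinate axis gives $c=0$. Consequently $D_\nu$ is continuous. Positivity of $U$ gives $D_\nu(0+)=0$ and $D_\nu<1/2$.

**Matched laws.** Two laws are *$k$-matched* if their marginals agree on every set of $k$ inputs. For $k\ge2$ they have the same $C_0$ and $W_a$. Their limiting features are then also $k$-matched and have the same mean kernel.

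## 3 Activations with a unique inverse

RI's single-input inverse is unique under the standing assumption alone. Two inputs already require much more.

**Theorem 3.1.** *Let $\phi$ satisfy the standing assumption.*

*(i) If $\phi(cz)=c\phi(z)$ for all $c>0$ and all $z$, then $D_\nu$ is strictly increasing for every $N$ and every admissible $\nu$.*

*(ii) Otherwise, there are an admissible four-atom law with $N=2$ and equal energies, and coefficients $a_1<a_2$, such that $D_\nu(a_1)>D_\nu(a_2)$. Every target strictly between these values is attained at least twice.*

*(iii) For GELU with $N=2$ and unequal energies, $D_\nu(a_1)$ and $D_\nu(a_2)$ can be arbitrarily close to $1/2$ and $1/4$, respectively.*

Part (i) follows RI's argument. For the converse, every nonhomogeneous activation separates nearby inputs faster than it increases their energy. At some energy this forces the correlation of the added noise to fall, so the two gates close together less often (Appendix A).

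## 4 Input laws with matching marginals

### 4.1 The largest gap

Let $E_{N,k}$ be the least uniform error with which a polynomial of degree at most $k$ approximates $\mathbf 1\{x=0\}$ on $\{0,1\}^N$.

**Theorem 4.1.** *Under the standing assumption, for $2\le k<N$,*

$$\sup_{a>0}\ \sup_{\nu,\nu'}|D_\nu(a)-D_{\nu'}(a)|=E_{N,k},$$

*where $\nu,\nu'$ range over $k$-matched admissible laws. For each such pair, the expected ranks of $M$ independent limiting features differ by at most $ME_{N,k}$.*

The answer is the same for every activation. Classical polynomial approximation gives

$$E_{N,N-1}=2^{-N},\qquad E_{N,2}=\frac12\Big(\frac{N-1}{N+1}\Big)^2\ \ (N\text{ odd}),\qquad E_{N,k}\le2e^{-2k/\sqrt N}. \tag{3}$$

Thus matching all proper subsets forces the exponential decay in RI's construction. Matching only pairs permits gaps approaching $12.5\%$ at $N=3$, where RI's main example has $6.6\%$, and $40.5\%$ at $N=19$. Appendix B proves the theorem and recalls the derivation of (3).

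### 4.2 Separated inputs

The laws that approach the supremum in Theorem 4.1 describe nearly parallel inputs. We now exclude these and take ReLU branches. Fix $\rho\in(0,1)$. Let $\mathcal P_N(b)$ consist of the admissible laws with

$$\mathbb EU_s^2=1,\qquad \mathbb EU_sU_{s'}\le\rho\ \ (s\ne s'),\qquad \max_sU_s\le b,$$

where $b=\infty$ is allowed. Put

$$F_N(a)=\Phi\Big(-\frac{6\pi\sqrt{\log N}}{a^2}\Big),\qquad b_*=\min\{b,\sqrt N\}.$$

**Theorem 4.2.** *Take ReLU branches, fix $\eta>0$, and let $N\to\infty$ with $b_*\to\infty$. The following errors are uniform in $a>0$ and in the law.*

*(i) Every $\nu\in\mathcal P_N(b)$ satisfies $D_\nu(a)\le F_N(a)+o(1)$. If $a^2\ge(4+\eta)\log b_*$, then $D_\nu(a)=F_N(a)+o(1)$.*

*(ii) If $2\le k=o(\sqrt N)$, there are $k$-matched laws $\nu_{\rm hi},\nu_{\rm lo}\in\mathcal P_N(b)$, independent of $a$ and $\eta$, whose pairwise correlations tend to zero and for which*

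$$D_{\rm hi}(a)=F_N(a)+o(1)\ \text{ for all }a,\qquad D_{\rm lo}(a)=o(1)\ \text{ for }a^2\le(4-\eta)\log b_*.$$

Two scales compete. The noise aligns across all inputs once $a^2$ is large compared with $\sqrt{\log N}$. It overwhelms an input coordinate of size $b_*$ only when $a^2$ reaches $4\log b_*$. Under $\nu_{\rm lo}$, almost every feature receives such a coordinate from some input. Under $\nu_{\rm hi}$, almost none does. Appendices C and D give the construction and proof.

Let $a_d(\nu)$ be the unique solution of $D_\nu(a)=d$. It exists for $0<d<1/2$ by RI's Theorem 4.2.

**Corollary 4.3.** *Take ReLU branches and fix $d\in(0,1/2)$. As $N\to\infty$, uniformly over $\nu\in\mathcal P_N(\infty)$,*

$$(1-o(1))\frac{6\pi\sqrt{\log N}}{\Phi^{-1}(1-d)}\le a_d(\nu)^2\le(2+o(1))\log N.$$

*For $2\le k=o(\sqrt N)$, the matched laws $\nu_{\rm hi}$ and $\nu_{\rm lo}$ attain the lower and upper bound, respectively. Any coefficient chosen from their common $k$-input marginals misses $d$ by at least $\min\{d,\frac12-d\}-o(1)$ on one of them.*

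One of the choices $a=0$ and $a^2=3\log N$ achieves this error without using the inputs. Marginals of order $o(\sqrt N)$ therefore give no asymptotic worst-case benefit. If $k/\sqrt N\to\infty$, calibrating on any matched admissible law has vanishing error by (3).

### 4.3 Bounded inputs

For $2\le k=o(\sqrt N)$, letting $\eta\downarrow0$ in Theorem 4.2 shows that the largest gap within $\mathcal P_N(b)$ is

$$\Phi\Big(-\frac{3\pi\sqrt{\log N}}{2\log b_*}\Big)+o(1).$$

A nonvanishing gap thus needs coordinates of size $\exp(\Omega(\sqrt{\log N}))$. RI's parity inputs are bounded and well conditioned. In that class the gap vanishes, but for fixed $k$ it does so more slowly than any power of $N$.

**Theorem 4.4.** *Take ReLU branches and fix $k\ge2$, $b\in[2,\infty)$ and $\lambda\in(0,1/4]$. Let $\nu,\nu'$ range over $k$-matched admissible laws with unit energies, $\max_sU_s\le b$ and $C_0\succeq\lambda I$. As $N\to\infty$,*

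$$\sup_{a>0}\sup_{\nu,\nu'}|D_\nu(a)-D_{\nu'}(a)|=\exp\big(-(\gamma_k+o(1))(\log N)^{1/3}\big),\qquad \gamma_k=\tfrac34\big(18\pi^2(k+1)^2\big)^{1/3}.$$

At small $a$, silence is rare under both laws. At large $a$, the noise hides the first unmatched moment. The exponent balances these effects (Appendix E).

## 5 Features needed for interpolation

Draw independent limiting features until they span $\mathbb R^N$, and let $\tau$ be the number drawn. This is the width at which a readout without an intercept first fits every label vector.

**Theorem 5.1.** *Under the standing assumption, every admissible law and every $a>0$ satisfy $N\le\mathbb E\tau\le2N$.*

*For ReLU branches, take the laws of Theorem 4.2 with $b=\infty$. If $a^2/\sqrt{\log N}\to\infty$ and $a^2\le(2-\eta)\log N$ for a fixed $\eta>0$, then*

$$\mathbb E\tau_{\rm lo}=(1+o(1))N,\qquad \mathbb E\tau_{\rm hi}=(2-o(1))N.$$

RI notes that its fixed-$N$ limit gives no interpolation threshold when $n$ and $N$ are comparable. The next theorem treats that regime directly, using all features of the network (1).

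**Theorem 5.2.** *Fix $\phi$ satisfying the standing assumption, $a>0$ and $\alpha>0$. Let $N\to\infty$, $n/N\to\alpha$ and $L\to\infty$, with $m\ge1$ arbitrary and $2\le k=o(\sqrt N)$. There are two random sets of $N$ positive inputs, independent of the weights and with energies tending to one, such that any $k$ inputs have the same joint distribution in both sets. In probability,*

$$\begin{aligned}
\widehat d_N^{\,\rm lo}&\to0, &\qquad N^{-1}\operatorname{rank}\mathcal F_{\rm lo}&\to\min\{1,\alpha\},\\
\widehat d_N^{\,\rm hi}&\to\tfrac12, & N^{-1}\operatorname{rank}\mathcal F_{\rm hi}&\to\min\{1,\alpha/2\}.
\end{aligned}$$

*If $\alpha>1$, then $\operatorname{rank}\mathcal F_{\rm lo}=N$ with probability tending to one.*

For independent labels uniform on a sphere, the mean relative least-squares residual is $1-\operatorname{rank}\mathcal F/N$. At $\alpha=1$ it tends to zero on one set and to one half on the other. The inputs in Theorem 5.2 are nearly parallel, and both theorems concern exact rank rather than conditioning. Appendix F proves them.

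## 6 Related work

**Silent units.** Lu et al. (2020) study ReLU networks that are inactive at initialization. RI supplies our model, the limiting law, the monotonicity argument and the first matched example. Simon et al. (2026) predict feature death in sparse autoencoders by comparing a shared Gaussian shift with the largest of $N$ fluctuations. The same mechanism produces $F_N$. Theorem 4.2 determines when the identity path can override it.

**Correlation propagation.** Hayou et al. (2019) prove the $9\pi^2/(2\ell^2)$ decay of one minus the ReLU correlation at depth $\ell$. We use its continuous-depth form. The ratio $\chi$ in Appendix A is the correlation-map slope of Poole et al. (2016). Bounding it by the Gaussian Poincaré inequality is familiar for odd activations; see, for example, Zaied (2026). We apply the inequality on each half-line and transfer the conclusion to the added noise.

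**Matching marginals.** The $\sqrt N$ threshold for unions is due to Linial & Nisan (1990); see also Nisan & Szegedy (1994) and Kahn et al. (1996). Bogdanov et al. (2016) express it through indistinguishable distributions. Mixtures of independent bits appear in Bogdanov et al. (2022), and moment-matched priors with an atom at zero in Wu & Yang (2019). Our interpolation nodes adapt those of Špalek (2008). The Boolean threshold is not new. Our contribution is to attain the extremes of scale and rank within the residual model.

**Rank of random features.** Becchetti et al. (2026) show that $O(N/\theta)$ features of one Gaussian ReLU layer suffice for inputs with projective separation $\theta$. Like them, we reveal columns sequentially. In their model the input Gram matrix determines the law of the rank. With an identity path, even marginals of order $o(\sqrt N)$ leave the interpolation width undetermined by a factor of two.

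## 7 Conclusion

For positive inputs in the joint limit, RI's uniqueness theorem extends to the homogeneous activations and to no others under its standing assumption. Its matched example can be strengthened to a silence gap approaching one half and a factor of two in interpolation width, with agreement on $o(\sqrt N)$ inputs. None of these three quantities can be improved.

All results concern initialization. The logarithmic regimes require very large input sets: the two leading terms in Corollary 4.3 separate only once $\log N>(3\pi/\Phi^{-1}(1-d))^2$. Theorems 3.1 and 4.1 apply to small sets as well.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A HOMOGENEITY AND THE JOINT INVERSE

Throughout the appendices, $t=a^2$. We use Slepian's inequality (1962): for a centered Gaussian vector $X$ with unit variances and any $y$, the probability $\mathbb P(X\le y)$ does not decrease when correlations increase.

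If a Lipschitz function $f$ has orthonormal Hermite coefficients $h_j$, then $\mathbb Ef'(Z)^2=\sum_jjh_j^2$. For standard normals with correlation $c$, we also have $\mathbb Ef(Z_1)f(Z_2)=\sum_jh_j^2c^j$.

### A.1 Homogeneous activations

Write $\phi(z)=\alpha_1z+\alpha_2|z|$ and $\gamma=\alpha_1^2+\alpha_2^2$. Energies grow as $e^{\gamma t}$. Each correlation satisfies

$$c'=\gamma(\psi(c)-c),\qquad \psi(c)=\frac{\alpha_1^2c+\alpha_2^2\mathbb E|Z_1Z_2|}\gamma\ge c.$$

The Hermite expansion shows that $\psi$ is nondecreasing on $[0,1]$. Positive inputs have $c(0)>0$, so $\psi(c(t))$ is nondecreasing. Hence so is the noise correlation

$$\int_0^te^{\gamma u}\psi(c(u))\,du\Big/\int_0^te^{\gamma u}\,du. \tag{4}$$

The standardized thresholds $-U_s/\sqrt{(W_a)_{ss}}$ increase strictly. Slepian's inequality and positivity of the Gaussian density prove Theorem 3.1(i).

### A.2 Reduction to the noise correlation

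Every positive-definite $2\times2$ matrix $C_0$ with positive entries is the second-moment matrix of a positive two-atom vector $U^0$. To obtain one, take $(x,y)$ or $(y,x)$ with equal probabilities and rescale the coordinates.

Let $Y>0$ be independent and two-valued, with $\mathbb EY^2=1$ and $\mathbb P(Y=\delta)=1-\delta$. The law of $YU^0$ has the same $C_0$. As $\delta\downarrow0$, its silence probability at each fixed $a$ tends to

$$\mathbb P(G\le0)=\frac14+\frac{\arcsin r}{2\pi},$$

where $r$ is the correlation of $G$. It suffices to make $r$ decrease between two times. Continuity and $D_\nu(0+)=0$ then give the two solutions.

### A.3 Nonhomogeneous activations

Put $\chi(q)=q\,\mathbb E\phi'(\sqrt qZ)^2/v(q)$, so that $\chi\le K^2/c_-$. Let $f_+$ and $f_-$ be the odd extensions of $z\mapsto\phi(\sqrt qz)$ from the two half-lines. They are Lipschitz because $\phi(0)=0$, and they have mean zero.

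The Hermite formulas give $\mathbb Ef_\pm(Z)^2\le\mathbb Ef_\pm'(Z)^2$, with equality only for linear functions. Since $\phi$ is not homogeneous, at least one inequality is strict. Averaging them gives $\chi(q)>1$ for every $q>0$.

Define $P(q)=\exp\int_1^q\chi(y)\,dy/y$. Then $P(q)/q$ is strictly increasing, which is impossible for a positive concave function on $(0,\infty)$. Hence there are $0<q_0<q_1<q_2$ with

$$\frac{P(q_1)-P(q_0)}{q_1-q_0}<\frac{P(q_2)-P(q_0)}{q_2-q_0}. \tag{5}$$

Start (2) with diagonal entries $q_0$ and off-diagonal entry $q_0-\epsilon$. Write $q=C_{11}$, $p=C_{11}-C_{12}$ and $c=1-p/q$. The energy reaches $q_1$ and $q_2$ at finite times independent of $\epsilon$. Until then $p=O(\epsilon)$, because

$$0\le p'=\tfrac12\mathbb E(\phi(X_1)-\phi(X_2))^2\le K^2p. \tag{6}$$

With $h_j(q)$ the Hermite coefficients of $\phi(\sqrt q\,\cdot)$,

$$\frac{d\log p}{d\log q}=\frac1{v(q)}\sum_jh_j(q)^2\,\frac{1-c^j}{1-c}.$$

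This expression is bounded by $\chi(q)$ and tends to it as $\epsilon\downarrow0$. Dominated convergence gives $p(q)/\epsilon\to P(q)/P(q_0)$.

The noise correlation at energy $q$ is $1-(p(q)-\epsilon)/(q-q_0)$. By (5), for small $\epsilon$ it is strictly smaller at $q_2$ than at $q_1$. This proves (ii).

### A.4 GELU

Write $\phi(z)=z/2+e(z)$, where $e$ is even and $0\le e(z)\le\min\{z^2,|z|\}$. Gaussian symmetry gives $C'_{ss'}=C_{ss'}/4+\mathbb Ee(X_s)e(X_{s'})$.

Start with energies $q_0,\epsilon$ and correlation $c_0\in(0,1)$. On bounded time intervals,

$$C_{22}=\epsilon e^{t/4}+O(\epsilon^2),\qquad C_{12}=c_0\sqrt{q_0\epsilon}\,e^{t/4}+O(\epsilon).$$

As $\epsilon\downarrow0$, the noise correlation therefore tends to

$$c_0\sqrt{\frac{q_0(e^{t/4}-1)}{C_{11}(t)-q_0}}.$$

The ratio $v(q)/q$ tends to $1/4$ at zero and to $1/2$ at infinity. Thus the correlation is close to one at $t=1$ when $q_0$ and $1-c_0$ are small. For these fixed parameters it tends to zero as $t\to\infty$. Choose a large second time, then a small $\epsilon$, and apply Appendix A.2. This proves (iii). ∎

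## B THE EXTREMAL GAP

The following observation is used in RI's Appendix E.10.

**Lemma B.1.** *Let $X\in\mathbb R^N$ have a density, let $\mathcal H$ be a fixed subspace, and put $I=\{s:e_s\notin\mathcal H\}$. Then $|I|\ge N-\dim\mathcal H$. Almost surely, $\mathrm{ReLU}(X)\notin\mathcal H$ exactly when $X_s>0$ for some $s\in I$.*

*Proof.* The subspace contains at most $\dim\mathcal H$ coordinate vectors, and it contains every vector supported outside $I$. If a support $T$ meets $I$, then $\mathcal H\cap\mathbb R^T$ is a proper subspace of $\mathbb R^T$ and has measure zero. ∎

**Upper bound.** Fix a nonempty $I$ and $s_0\in I$, and condition on the common noise $G$. The bits $x_s=\mathbf 1\{s\in I,\ U_s+G_s>0\}$ are $k$-matched. Polynomials of degree at most $k$ have equal means under the two laws, so the probabilities of $x=0$ differ by at most $2E_{N,k}$.

Both probabilities vanish when $G_{s_0}>0$, an event of probability $1/2$. The unconditional difference is therefore at most $E_{N,k}$. Taking $I$ to contain all inputs bounds the silence gap. For the rank bound, replace one column at a time and apply Lemma B.1 to the span of the others.

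**Lower bound.** By $\ell^1$–$\ell^\infty$ duality, some function $\psi$ on the cube is orthogonal to all polynomials of degree at most $k$ and satisfies $\|\psi\|_1=1$ and $\psi(0)=E_{N,k}$. Then $2\psi^+$ and $2\psi^-$ are $k$-matched probability laws whose masses at zero differ by $2E_{N,k}$. A random permutation makes them exchangeable.

For $S$ drawn from either law, set

$$U=\eta V+S/\eta+R\xi\mathbf 1,$$

where $V$ is uniform on $[1,2]^N$, $\xi$ is Bernoulli$(\eta)$, and $S,V,\xi$ are independent. The resulting laws are admissible and $k$-matched. Their common energy $q_0$ tends to infinity with $R$.

Choose $a^2=\int_{q_0}^{q_0+1}dq/v(q)$. Each $G_s$ then has variance one, and $a\to0$ as $R\to\infty$. By (6),

$$\operatorname{Var}(G_s-G_{s'})\le(e^{K^2a^2}-1)\,\mathbb E(U_s-U_{s'})^2\to0,$$

since the last expectation does not depend on $R$. Hence $G\Rightarrow Z\mathbf 1$, and

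$$D_\nu(a)\to(1-\eta)\,\mathbb E\Phi\big(-\max_s(\eta V_s+S_s/\eta)\big).$$

As $\eta\downarrow0$, this tends to $\mathbb P(S=0)/2$. Theorem 4.1 follows. ∎

**The values in (3).** For $k=N-1$, the only choices of $\psi$ are $\pm2^{-N}(-1)^{|x|}$.

In general, let $T(y)=T_k((N+1-2y)/(N-1))$, where $T_k$ is the Chebyshev polynomial. The approximant $T(|x|)/(1+T(0))$ has error

$$\frac1{1+T(0)}=\frac1{2\cosh^2(k\operatorname{artanh}N^{-1/2})}\le2e^{-2k/\sqrt N}.$$

For $k=2$ and odd $N$, the error attains its maximum with alternating signs at weights $0,1,(N+1)/2,N$. The approximant is therefore optimal among symmetric polynomials, and among all polynomials by averaging.

## C SPARSE MATCHED BITS

Large coordinates must be rare if the input energies are to equal one. We therefore need matched bits with very small means. The rank results also require their ones to reach most sets of inputs.

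**Lemma C.1.** *Let $2\le k=o(\sqrt N)$ and $(\log N)^4/N\le p=o(1)$. For large $N$, there are exchangeable $k$-matched vectors $S^{\rm hi},S^{\rm lo}\in\{0,1\}^N$ with*

$$\mathbb ES_s=p,\qquad \mathbb ES_sS_{s'}=o(p)\ \ (s\ne s'),\qquad \mathbb P(S^{\rm hi}=0)\to1,\qquad \mathbb P(S^{\rm lo}=0)\to0.$$

*If $\pi_j$ is the probability that $S^{\rm lo}$ has a one among $j$ specified positions, then*

$$\sum_{j=1}^N\pi_j^{-1}=(1+o(1))N. \tag{7}$$

*Proof.* Put $\epsilon=\max\{(k^2/N)^{1/5},1/\log N,\sqrt p\}\to0$ and $h=1/(\epsilon^4N)$. For the nodes $\mathcal Y=\{\epsilon,\frac12,1,4,\dots,k^2\}$, define

$$\ell_y=\prod_{z\in\mathcal Y\setminus\{y\}}\frac z{z-y}.$$

Lagrange interpolation gives $P(0)=\sum_y\ell_yP(y)$ whenever $\deg P\le k$. For $\epsilon\le1/4$,

$$|\ell_{1/2}|\le\frac{4\epsilon}{1-\pi^2/12}\le24\epsilon,\qquad
|\ell_{j^2}|=\frac\epsilon{j^2-\epsilon}\cdot\frac{1/2}{j^2-1/2}\cdot\frac{2(k!)^2}{(k-j)!(k+j)!}\le\frac{4\epsilon}{j^4}.$$

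Thus $\sum_{y\ne\epsilon}(1+y)|\ell_y|=O(\epsilon)$. Since $\sum_y\ell_y=1$, we obtain $\ell_\epsilon=1+O(\epsilon)$ and

$$\Lambda:=\sum_y\ell_y^+=1+\sum_y\ell_y^-=1+O(\epsilon).$$

The probability measures

$$\mu_{\rm hi}=\Lambda^{-1}\Big(\delta_0+\sum_y\ell_y^-\delta_{hy}\Big),\qquad \mu_{\rm lo}=\Lambda^{-1}\sum_y\ell_y^+\delta_{hy}$$

have the same first $k$ moments. They are supported in $[0,\epsilon]$ because $hk^2\le\epsilon$. Their common mean is $\bar\mu=O(h\epsilon)$, and $h\epsilon\le(\log N)^3/N=o(p)$.

Set $p_*=(p-(1-\epsilon)\bar\mu)/\epsilon$. Then $p_*\sim p/\epsilon$ and $h\epsilon\le p_*\le\epsilon$. For each of the two measures $\mu$, draw $\Theta$ from $(1-\epsilon)\mu+\epsilon\delta_{p_*}$. Given $\Theta$, draw $N$ independent Bernoulli$(\Theta)$ bits.

Every $k$-bit pattern has a probability that is the mean of a degree-$k$ polynomial in $\Theta$, so the vectors are $k$-matched. Also $\mathbb E\Theta=p$, $\mathbb E\Theta^2\le\epsilon p$, and $\mathbb P(S^{\rm hi}=0)\ge(1-\epsilon)/\Lambda\to1$.

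For the other vector,

$$\pi_j\ge1-e^{-jh\epsilon},\qquad \pi_j\ge\epsilon(1-e^{-jp_*}).$$

We use $(1-e^{-x})^{-1}\le1+1/x$. For $j>\epsilon^2N$, the first bound gives $\pi_j^{-1}\le1+\epsilon$. In particular, $\pi_N\to1$. By the second bound, the remaining terms in (7) sum to at most

$$\epsilon N+\frac{1+\log N}{\epsilon p_*}=o(N).$$

Every term is at least one, so (7) follows. ∎

## D THE RANGE OF THE INVERSE

### D.1 Alignment of the noise

For ReLU and unit energies, each $G_s$ has variance $w=e^{t/2}-1$. The correlation flow, recorded in RI's equation (54), is

$$c'=\tfrac12(\kappa(c)-c),\qquad \kappa(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)c}\pi.$$

With $c=\cos\theta$, it becomes $\theta'=-(1-\theta\cot\theta)/(2\pi)$. Hence $\theta\downarrow0$ and $(1/\theta)'\to1/(6\pi)$. Comparison with the two endpoint solutions gives $\theta\sim6\pi/t$ uniformly for $c_0\in[0,\rho]$.

The noise correlation $r_t(c_0)=(e^{t/2}c(t)-c_0)/w$ differs from $c(t)$ by $O(e^{-t/2})$. Thus, uniformly on that interval,

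$$1-r_t(c_0)=(1+o(1))\frac{18\pi^2}{t^2}\qquad(t\to\infty). \tag{8}$$

For bounded $t$, equation (4) gives $0<r_t(c_0)\le\kappa(c(t))$, which is uniformly bounded away from one.

**Lemma D.1.** *If $y_N\to0$, then uniformly over $\nu\in\mathcal P_N(\infty)$, $a>0$ and $|y|\le y_N$,*

$$\mathbb P(\max_sG_s\le y\sqrt w)=F_N(a)+o(1).$$

*Proof.* For standard Gaussians with common correlation $r\ge0$, the maximum has the law of

$$\sqrt r\,Z_0+\sqrt{1-r}\max_{1\le s\le N}Z_s, \tag{9}$$

where the $Z_s$ are independent. Moreover, $\max_sZ_s/\sqrt{2\log N}\to1$ in probability.

It suffices to argue along subsequences of laws and parameters. If $t$ is bounded, Slepian's inequality and (9) show that the probability tends to zero, as does $F_N(a)$.

Otherwise we may assume that $t\to\infty$ and $6\pi\sqrt{\log N}/t\to z\in[0,\infty]$. Slepian's inequality places the probability between the equicorrelated probabilities for the smallest and largest noise correlations. By (8) and (9), both tend to $\Phi(-z)$. ∎

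### D.2 Proof of Theorem 4.2

Positivity gives $D_\nu(a)\le\mathbb P(G\le0)$, so Lemma D.1 proves the upper bound in (i).

If $t\ge(4+\eta)\log b_*$, then $b_*^{1+\eta/8}=o(\sqrt w)$. Also $\mathbb P(\max_sU_s>b_*^{1+\eta/8})\to0$. This is immediate when $b_*=b$, and follows from $\mathbb E\|U\|^2=N$ when $b_*=\sqrt N$. Lemma D.1 now gives the matching lower bound.

For (ii), put

$$u_1=\min\{b,\sqrt N/(\log N)^3\},\qquad p=\frac{1-N^{-2}}{u_1^2-N^{-2}}.$$

Then $u_1=b_*^{1-o(1)}$, and $p\sim u_1^{-2}$ satisfies the hypothesis of Lemma C.1. Set $U_s=u_1$ when $S_s=1$, and $U_s=1/N$ otherwise. The energies equal one. The common off-diagonal entry of $C_0$ is at most $N^{-2}+2u_1p/N+o(u_1^2p)=o(1)$. Both laws therefore lie in $\mathcal P_N(b)$ for large $N$.

For the first law,

$$D_{\rm hi}(a)\ge\mathbb P(S^{\rm hi}=0)\,\mathbb P(\max_sG_s\le-1/N).$$

For $a\ge1$, the right side is $F_N(a)+o(1)$. For $a<1$, we have $F_N(a)=o(1)$. Together with (i), this proves the claim for $\nu_{\rm hi}$.

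For the second law, condition on $S^{\rm lo}$ and select one nonzero position if there is one. This gives

$$D_{\rm lo}(a)\le\mathbb P(S^{\rm lo}=0)+\Phi(-u_1/\sqrt w).$$

When $t\le(4-\eta)\log b_*$, we have $\sqrt w\le b_*^{1-\eta/4}=o(u_1)$. Both terms vanish. ∎

### D.3 Proof of Corollary 4.3

Here $b_*=\sqrt N$. Put $z=\Phi^{-1}(1-d)$ and fix $\eta\in(0,1)$. At $t=(1\pm\eta)6\pi\sqrt{\log N}/z$, the values of $F_N$ are constants on opposite sides of $d$. Monotonicity and Theorem 4.2 give the lower bound and its attainment by $\nu_{\rm hi}$.

At $t=(2+\eta)\log N$, every $D_\nu$ tends to $1/2$. At $t=(2-\eta)\log N$, $D_{\rm lo}$ tends to zero. This gives the upper bound and its attainment.

Finally, a coefficient with $t\le\log N$ has $D_{\rm lo}=o(1)$, while one with $t>\log N$ has $D_{\rm hi}=1/2-o(1)$. ∎

## E THE GAP FOR BOUNDED INPUTS

Define

$$\Psi(t)=\frac{(k+1)t}4+\frac{18\pi^2\log N}{t^2}.$$

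Its minimum is $\gamma_k(\log N)^{1/3}$, attained at $t_*=(144\pi^2\log N/(k+1))^{1/3}$. The condition $C_0\succeq\lambda I$ bounds all input correlations by $1-\lambda$, so Appendix D.1 applies. Constants below do not depend on $N$, $t$ or the laws.

### E.1 Upper bound

**Probability of silence.** Fix a small $\epsilon>0$, and let $r$ be the largest noise correlation. Apply Slepian's inequality and split (9) at $\max_sZ_s=x$, where $x^2=2(1-\epsilon)\log N$. For large $N$,

$$\Pi:=\mathbb P(G\le0)\le\Phi(x)^N+e^{-(1-r)x^2/2}\le2N^{-(1-\epsilon)(1-r)}. \tag{10}$$

If $t$ stays bounded, the gap is at most a negative power of $N$. Passing to subsequences, we may therefore assume $t\to\infty$.

**An independent noise component.** Start (2) from the first matrix below, which is positive definite. Its added covariance is the second:

$$\begin{pmatrix}C_0&C_0-\lambda I\\C_0-\lambda I&C_0\end{pmatrix},\qquad
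\begin{pmatrix}W_a&W_a-2\sigma^2I\\W_a-2\sigma^2I&W_a\end{pmatrix},\qquad 2\sigma^2=w\,(1-r_t(1-\lambda)).$$

Indeed, at unit energies each entry evolves as a function of its own initial value. Added covariances are positive semidefinite, so $W_a\succeq\sigma^2I$. We may write $G=G'+\sigma(Z_1,\dots,Z_N)$ with independent Gaussian summands. By (8), $\log\sigma\sim t/4$.

**Taylor expansion.** Condition on $G'$ and $U$, and define

$$g(z)=\prod_s\Phi(y_s)=e^{-H(z)},\qquad y_s=-\frac{G'_s+zU_s}\sigma,\qquad 0\le z\le1.$$

Then $\mathbb Eg(1)=D_\nu(a)$, $\mathbb Eg(0)=\Pi$, and $g(z)\le g(0)$. Given $G'$, the derivative $g^{(j)}(0)$ is a polynomial of degree $j$ in $U$. The Taylor terms through order $k$ therefore have equal means under the two laws.

To bound the remainder, put $f=-\log\Phi$ and $\omega=\Phi'/\Phi$. The standard Mills-ratio bounds give $\omega(y)\le C(1+|y|)\min\{1,f(y)\}$. Since $f'=-\omega$ and $\omega'=-\omega(y+\omega)$, the derivative $f^{(j)}$ is $\omega$ times a polynomial of degree at most $j-1$ in $(y,\omega)$. Hence

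$$|f^{(j)}(y)|\le C_j(1+|y|)^jf(y).$$

Recall that $H=\sum_sf(y_s)$. Each negative $y_s$ satisfies $y_s^2\le2H$. The indices with $y_s>2\sqrt{\log N}$ contribute $O(1)$ to $\sum_s|f^{(j)}(y_s)|$. Since $U_s\le b$, it follows that

$$|H^{(j)}|\le C_j\sigma^{-j}(\log N+H)^{2j}.$$

The chain rule now gives

$$|g^{(k+1)}(z)|\le C\sigma^{-k-1}(\log N+H)^{2k+2}e^{-H}\le C_\epsilon\sigma^{-k-1}(\log N)^{2k+2}g(0)^{1-\epsilon}.$$

By Jensen's inequality, the gap is at most $C_\epsilon\sigma^{-k-1}(\log N)^{2k+2}\Pi^{1-\epsilon}$. By (8) and (10), this is at most

$$\exp\big(-(1-2\epsilon-o(1))\Psi(t)+O(\log\log N)\big).$$

Use $\Psi(t)\ge\Psi(t_*)$ and let $\epsilon\downarrow0$.

### E.2 Lower bound

Let $J$ be Binomial$(k+1,1/2)$, conditioned to be even for one law and odd for the other. Put $\Theta=\frac13+\frac J{3(k+1)}$. The two laws of $\Theta$ have the same first $k$ moments, and their mean is $1/2$.

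Given $\Theta$, let the $U_s$ independently equal $u_1=7/5$ with probability $\Theta$, and $u_0=1/5$ otherwise. These laws are $k$-matched, have unit energies, and satisfy

$$C_0\succeq(u_1-u_0)^2\,\mathbb E[\Theta(1-\Theta)]\,I\succeq I/4.$$

Take $t=t_*$. The noise has a common correlation $r$, so $G_s=\sigma(Z_s-Y)$, where now $\sigma^2=w(1-r)$ and $Y\sim N(0,r/(1-r))$ is independent of the $Z_s$. Again $\log\sigma\sim t/4$.

Write $\Phi_i=\Phi(Y-u_i/\sigma)$ and $\Delta=\Phi_0-\Phi_1>0$. Given $Y$ and $\Theta$, the silence probability is $(\Phi_0-\Theta\Delta)^N$. The difference of its two parity averages is a constant multiple of its $(k+1)$st finite difference in $\Theta$. By the mean value theorem, this difference has a sign independent of $Y$. For large $N$ its magnitude is at least

$$c_k(N\Delta)^{k+1}\Phi_1^N.$$

Let $x=\Phi^{-1}(1-1/N)\sim\sqrt{2\log N}$, and restrict to $x\le Y\le x+1/x$. Since $\sigma/x\to\infty$, the normal density is of order $x/N$ on $[x-u_1/\sigma,\,x+1/x]$. Thus $N\Delta\ge c/\sigma$ and $\Phi_1^N\ge c$ on this event.

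By (8), the event has probability $\exp(-(1+o(1))18\pi^2\log N/t_*^2)$. The gap is therefore at least $\exp(-(1+o(1))\Psi(t_*))$, which completes the proof of Theorem 4.4. ∎

## F INTERPOLATION WIDTH

### F.1 Limiting features

Suppose the current span has codimension $j\ge1$. By Lemma B.1, a new feature increases the rank exactly when it is positive somewhere on a set $I$ with $|I|\ge j$. This happens whenever $G_s>0$ for one fixed $s\in I$, so it has probability at least $1/2$. Summing the mean geometric waiting times gives $N\le\mathbb E\tau\le2N$.

Under $\nu_{\rm hi}$, every success probability is at most $1-D_{\rm hi}(a)=1/2+o(1)$. Under $\nu_{\rm lo}$, it is at least $\pi_j\Phi(u_1/\sqrt w)=(1-o(1))\pi_j$, with $u_1$ as in Appendix D.2. Equation (7) completes the proof of Theorem 5.1. ∎

### F.2 Finite networks

**Inputs.** Apply Lemma C.1 with $p=(\log N)^4/N$. Draw the $n$ coordinate rows independently as

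$$U=V/N+N^{1/4}(S+\xi\mathbf 1),$$

where $V$ is uniform on $[1,2]^N$, $\xi$ is Bernoulli$(N^{-1/2})$, and $S,V,\xi$ are independent. Any $k$ inputs have the same joint law for $S^{\rm hi}$ and $S^{\rm lo}$.

Call an entry with $S_s=1$ a *spike*, and define the reference input $u^0=N^{1/4}(\xi_i)_{i\le n}$. By the Chebyshev and Chernoff bounds, with probability tending to one, $|\|u^0\|^2/n-1|\le N^{-1/8}$ and every input has at most $2np$ spikes. On this event,

$$\max_s\|u^{(s)}-u^0\|^2/n\le N^{-1/2+o(1)}, \tag{11}$$

so all energies tend to one. There are at most $N^{1+o(1)}$ spikes in total. The next two steps condition on such inputs.

**Stability.** Put $Y(u)=x_L(u)-u$. For deterministic $u,u'$ and each coordinate $i$, we claim

$$\|Y_i(u)-Y_i(u')\|_{L^6}\le C\|u-u'\|/\sqrt n, \tag{12}$$

where $C$ depends only on $a$ and $K$.

Let $\Delta_j=x_j(u)-x_j(u')$ and $\delta_j=\|\Delta_j\|/\sqrt n$. Given the past and $A_j$, the increment of $\Delta_{j,i}$ is centered Gaussian with variance at most $a^2K^2\|A_j\Delta_j\|^2/(mL)$. Its squared $L^6$ norm is therefore at most $C\|\delta_j\|_{L^6}^2/L$. The Burkholder and Minkowski inequalities give

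$$\|\Delta_{j,i}-\Delta_{0,i}\|_{L^6}^2\le\frac CL\sum_{l<j}\|\delta_l\|_{L^6}^2.$$

Also $\|\delta_j\|_{L^6}^2\le n^{-1}\sum_i\|\Delta_{j,i}\|_{L^6}^2$. Discrete Gronwall yields $\|\delta_j\|_{L^6}\le C\delta_0$, and substitution proves (12).

By (11) and (12), for every $i$,

$$\mathbb E\max_s|Y_i(u^{(s)})-Y_i(u^0)|^6\le N^{-1/2+o(1)}. \tag{13}$$

Taking $u'=0$ in (12) gives $\mathbb P(Y_i(u^{(s)})\le-N^{1/4})\le CN^{-3/2}$. By a union bound, with probability tending to one every spike gives a positive entry of $\mathcal F$.

**The reference input.** Write $Y^0=Y(u^0)$, $e=u^0/\|u^0\|$ and $Q_j=\|x_j(u^0)\|^2/n$. For bounded $Q_0$, RI's Proposition 3.1 states that

$$\mathbb E\max_j|Q_j-q(a^2j/L)|^2\le C\Big(\frac1n+\frac1{mL}+\frac1{L^2}\Big),$$

where $q'=v(q)$ and $q(0)=Q_0$. Orthogonality of martingale increments gives

$$\mathbb E\langle Y^0,e\rangle^2=\frac{a^2}L\sum_j\mathbb Ev(Q_j)=O(1).$$

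Hence $\|Y^0\|^2/n=Q_L-Q_0-2\langle u^0,Y^0\rangle/n$ tends in probability to a constant $w>0$.

The law of $Y^0$ is invariant under orthogonal maps fixing $u^0$. Its component perpendicular to $e$ therefore has a uniform direction, independent of its length. We can couple it with $g\sim N(0,I_n)$ so that $\|Y^0-\sqrt wg\|^2/n\to0$ in probability. With (13), for each fixed $\eta>0$, all but $o_{\mathbb P}(n)$ coordinates satisfy

$$\max_s|Y_i(u^{(s)})-\sqrt w\,g_i|\le\eta. \tag{14}$$

**Generic rank.** We now remove the conditioning. The input array has a density because of $V$, and each block preserves this property.

To see this, fix $x\ne0$. Almost surely, $\phi$ is differentiable at every coordinate of $A_jx$. As in RI's Appendix A.2, the block's Jacobian determinant is then a polynomial in $B_j$ that equals one at $B_j=0$. By Fubini's theorem, almost every block is a Lipschitz map with nonzero Jacobian almost everywhere. The same holds for its action on all $N$ inputs. The area formula shows that preimages of null sets are null.

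The terminal array thus has a density. For each sign pattern, a minor of $\mathcal F$ is a nonzero polynomial exactly when its positive entries contain a perfect matching (Edmonds, 1967). Almost surely, $\operatorname{rank}\mathcal F$ is the size of a largest matching of positive entries.

**The set built from $S^{\rm hi}$.** All but $o_{\mathbb P}(n)$ input rows have $S=0$ and $\xi=0$, so their entries are at most $2/N$. Let $\eta\downarrow0$ in (14). Then $n/2+o_{\mathbb P}(n)$ feature columns are zero, and $n/2+o_{\mathbb P}(n)$ are positive on every input. The largest matching has size $\min\{N,n/2\}+o_{\mathbb P}(N)$.

**The set built from $S^{\rm lo}$.** All spikes survive with probability tending to one, and $\mathbb P(S^{\rm lo}=0)\to0$. Hence $\widehat d_N\to0$.

To find a matching among the spikes, extend the rows to an infinite independent sequence. Apply Lemma B.1 to the vectors $((2S_s-1)V_s)_{s\le N}$, whose positive parts are supported exactly on the spikes. Let $\tau'$ be the number of these positive parts needed to span $\mathbb R^N$.

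By (7), $\mathbb E\tau'\le(1+o(1))N$. Since $\tau'\ge N$, Markov's inequality gives $\tau'=N+o_{\mathbb P}(N)$. The first $n$ vectors have rank at least $\min\{n,N\}-(\tau'-N)$, and they have rank $N$ when $n\ge\tau'$.

The spikes therefore contain a matching of that size. When they all survive, so do the positive entries of $\mathcal F_{\rm lo}$. This proves Theorem 5.2. ∎
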